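# Center curves: complexity, hardness and algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Curve clustering algorithms usually limit the number of vertices of a center curve. Given any number $n$ of curves with at most $m$ vertices each, we ask how many vertices a center needs to come within a factor $1+\varepsilon$ of the unrestricted optimum under the discrete Fréchet distance. Fix $0<\varepsilon<1$ and let $q=\lceil 1/\varepsilon\rceil$. We show that the answer in 1D is $\Theta(m^q)$, both for the minimum enclosing ball and for the average curve. In every fixed dimension $d\ge2$ the answer is exponential in $m$, with base $\Theta(\varepsilon^{-(d-1)/2})$. We then show that the same thresholds govern the running time. In 1D, a $(1+\varepsilon)$-approximate center can be computed in $2^{O(m^{q-1}\log m)}n^{O(1)}$ time, and for the minimum enclosing ball this exponent is optimal under the Exponential Time Hypothesis.

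# Chapter 1. Introduction

In centroid-based clustering, a group of trajectories or time series is summarised by one center curve. An optimal center may spend separate vertices on every curve in the group, so its complexity can grow with the size of the dataset. The usual remedy is to allow the center only $\ell$ vertices.

Struijs [12] studies both versions. He shows that the unrestricted minimum enclosing ball is NP-hard to approximate within any factor below 2, and he gives $(1+\varepsilon)$-approximation algorithms for fixed $\ell$. These algorithms compete with the best center that has $\ell$ vertices. That leaves open how large $\ell$ must be before the restriction is harmless. For factor 2 an input curve suffices. In this paper, we answer the question for every smaller factor.

## 1.1 Problem definition

**Distance measures on curves.** A *curve* is a nonempty finite sequence of vertices in $\mathbb R^d$. Its *complexity* $|c|$ is the number of vertices. Subcurves are contiguous, and we write concatenation and repetition as products and powers.

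An *alignment* of curves $c$ and $g$ is a sequence of index pairs from $(1,1)$ to $(|c|,|g|)$ in which each step increases one or both indices by 1. Vertices that are paired are *matched*. The *discrete Fréchet distance* $\mathrm d_{dF}(c,g)$ is the minimum, over all alignments, of the largest Euclidean distance between matched vertices. It satisfies the triangle inequality and is unchanged by merging equal consecutive vertices. The *continuous Fréchet distance* $\mathrm d_F$ uses continuous monotone traversals of the polygonal curves instead, and appears only in Section 2.3.

**Measuring quality of centers.** Let $G$ be a multiset of $n$ curves of complexity at most $m$. In the *minimum enclosing ball* (MEB) problem, the cost of a center $c$ is $\max_{g\in G}\mathrm d_{dF}(c,g)$. In the *average curve* problem, it is $\frac1n\sum_{g\in G}\mathrm d_{dF}(c,g)$.

Both problems have an optimal center with at most $nm$ vertices. Indeed, once optimal alignments are fixed, any vertex of $c$ that is not the first match of some input vertex can be deleted.

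Let $L_d(m,\varepsilon)$ be the least $\ell$ such that every such $G$ in $\mathbb R^d$, for every $n$, has a center of complexity at most $\ell$ whose cost is at most $1+\varepsilon$ times the optimum. All our bounds on $L_d$ hold for both problems. Throughout,
$$0<\varepsilon<1\quad\text{and}\quad q=\lceil1/\varepsilon\rceil\ge2,\qquad\text{so that}\qquad 1+\tfrac1q\le1+\varepsilon<\tfrac q{q-1}.$$
Asymptotics in $m$ are for fixed $\varepsilon$ and $d$.

## 1.2 Related work

Clustering with centers of bounded complexity was introduced by Driemel, Krivošija and Sohler [6]. Hardness of the MEB problem is shown in [12] and by Buchin et al. [2], by reductions from the shortest common supersequence problem. Buchin, Driemel and Struijs [3] show that the average curve problem is NP-hard, and W[1]-hard with parameter $n$. They also give approximation schemes for fixed $\ell$.

Known techniques give two bounds on $L_d$. For the MEB problem, snapping the input to a grid leaves $O(1/\varepsilon)^{dm}$ distinct curves, by a count as in Filtser, Filtser and Katz [8]. The $nm$ bound then gives a center of exponential complexity. Driemel et al. [5] replace any 1D curve by one of complexity $2^{O(m/\varepsilon)^{2m+2}}$ that preserves all distances to curves of complexity $m$ within $1\pm\varepsilon$. Their guarantee is two-sided, whereas for a center it is enough that distances do not grow much. We are not aware of an earlier subexponential upper bound on $L_1$, or of a superlinear lower bound on $L_d$ for fixed $\varepsilon$.

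The closest methods come from combinatorics on words. Karandikar and Schnoebelen [11] show that every word over $\sigma$ letters has the same subsequences of length at most $m$ as some word of length $O(m^\sigma)$, and that this is tight. The corresponding equivalence classes are counted in [10]. We adapt two ideas from [11]: factorising a word into blocks that miss a letter, and addressing the parts of a nested word by counting separators from both ends. Their theorems do not apply directly, because an alignment cannot skip vertices and one vertex can be close to several letters.

## 1.3 Results

For curves in 1D, we prove that $L_1(m,\varepsilon)=\Theta(m^q)$ (Theorems 6 and 15). We give a $(1+\varepsilon)$-approximation algorithm for both unrestricted problems (Theorem 18). For the MEB problem, we prove a matching lower bound under the Exponential Time Hypothesis, or ETH (Theorem 13). The threshold at 2 found in [12] is thus the first of an infinite sequence.

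| Approximation factor in 1D | Vertices needed | Time for the MEB, up to $n^{O(1)}$, under ETH |
|---|---|---|
| $2$ | $m$ | polynomial |
| $[3/2,\,2)$ | $\Theta(m^2)$ | $2^{\Theta(m\log m)}$ |
| $[4/3,\,3/2)$ | $\Theta(m^3)$ | $2^{\Theta(m^2\log m)}$ |
| $[1+\frac1q,\,1+\frac1{q-1})$ | $\Theta(m^q)$ | $2^{\Theta(m^{q-1}\log m)}$ |

For $d\ge2$, every factor below 2 requires $2^{\Omega(m)}$ vertices (Theorem 7). Moreover, Theorems 8 and 17 give constants $c_d,C_d>0$ such that, for every $\varepsilon$ and all sufficiently large $m$,
$$\big(c_d\,\varepsilon^{-(d-1)/2}\big)^m\le L_d(m,\varepsilon)\le\big(C_d\,\varepsilon^{-(d-1)/2}\big)^m.$$
The upper bounds on $L_d$ carry over to $k$-center and $k$-median clustering by treating each cluster separately. For the continuous Fréchet distance, no bound independent of $n$ exists (Theorem 9).

## 1.4 Techniques

For the lower bound in 1D, the intended center stores about $m^{q-1}$ numbers in unary, and each input curve checks one of them. We choose the numbers at random, and show by counting that a short center passes few checks. For hardness, the numbers encode a truth assignment, and an input curve checks a disjunction of inequalities on them.

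For the upper bounds, we cut an optimal center into $m$ pieces and round each piece to a few points. If a piece visits all its points many times, then each input curve has a vertex close to all these points near both ends of the piece. The middle of the piece can then be replaced by a fixed universal curve. In 1D, a zigzag is universal. In higher dimensions, we use a curve that lists all sequences over a net.

# Chapter 2. Lower bounds on the complexity of centers

The following observation lets us treat both problems at once.

**Lemma 1.** *Suppose some curve is within distance $\rho>0$ of all curves in $G$, and let $\alpha>1+\varepsilon$. Then a $(1+\varepsilon)$-approximate center for either problem has average distance at most $(1+\varepsilon)\rho$ to $G$. It has distance less than $\alpha\rho$ to at least a fraction $1-(1+\varepsilon)/\alpha$ of $G$.*

*Proof.* Both optima are at most $\rho$, and an average is at most a maximum. The second claim is Markov's inequality. □

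## 2.1 Curves in 1D

Let $\rho=(q-1)/2$. For each integer $i$, define the points
$$D_i:=i-\rho,\qquad U_i:=i+\rho.$$
The *range* of such a point is the set of integers within distance $\rho$ of it. So $D_i$ has range $[i-q+1,i]$ and $U_i$ has range $[i,i+q-1]$.

A *pattern* is a curve made of these points. A *word* is a curve with integer vertices, which we call *letters*. A word $w$ *fits* a pattern $g$ if $\mathrm d_{dF}(w,g)\le\rho$, and we then consider only alignments that witness this. An *$i$-run* of a word is a maximal subword whose letters are all at least $i$.

The next lemma extends the rounding argument of [12, Lemma 5].

**Lemma 2.** *Let $w$ be obtained from a curve $c$ by rounding each vertex to a nearest integer. Then $w$ fits every pattern $g$ with $\mathrm d_{dF}(c,g)<q/2$.*

*Proof.* A point at distance less than $q/2$ from $U_i$ lies in $(i-\frac12,i+q-\frac12)$, so it is rounded into the range of $U_i$. Also, $D_i=U_{i-q+1}$. □

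Call a proper prefix $f$ of a pattern $fh$ *rigid* if the range of each vertex of $f$ is disjoint from the range of the next vertex of $fh$. Rigid suffixes are defined symmetrically.

**Lemma 3.** *If $w$ fits $fh$ and $f$ is rigid, then $w=xy$, where $x$ is matched only to $f$ and $y$ only to $h$. The prefix $x$ depends only on $w$ and $f$. The same holds for rigid suffixes.*

*Proof.* No letter is matched to both a vertex of $f$ and its successor. Moreover, the first letter matched to the successor lies outside the range of that vertex. So each vertex of $f$ in turn takes the longest prefix of the remaining word that lies in its range. □

Fix an integer $N\ge2$. A *cell* of value $t$ is the word $(0\,1)^t\,0$. A *page* is a sequence of cells, numbered from 0, with a letter 2 between consecutive cells. Pages are the words of level 2. For $3\le i\le q$, a word of level $i$ consists of $N$ words of level $i-1$, with a letter $i$ between consecutive ones. A *book* is a word of level $q$.

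The pages of a book have addresses $b=(b_q,\dots,b_3)\in\{0,\dots,N-1\}^{q-2}$. For a pattern $h$ whose first and last vertices are in $\{D_0,D_1\}$, define
$$\langle b,h\rangle:=(D_{q-1}U_q)^{b_q}\cdots(D_2U_3)^{b_3}\;h\;(U_3D_2)^{N-1-b_3}\cdots(U_qD_{q-1})^{N-1-b_q}.$$
For $q=2$, a book has one page, its address is empty, and $\langle b,h\rangle=h$.

**Lemma 4.**

*(i) If page $b$ of a book fits $h$, then the book fits $\langle b,h\rangle$.*

*(ii) For every word $w$ and address $b$ there is a decomposition $w=x_b\,w_b\,z_b$, independent of $h$, such that whenever $w$ fits $\langle b,h\rangle$, the part matched to $h$ is $w_b$.*

*Proof.* (i) A word of level $i-1$ has its letters in $[0,i-1]$. This lies in the range of $D_{i-1}$, since $i\le q$. So at each level $i$, we match the separators to the vertices $U_i$ and the words that are not addressed to the vertices $D_{i-1}$.

(ii) The prefix and suffix around $h$ are rigid, so Lemma 3 applies. If $w$ fits no pattern $\langle b,h\rangle$, take any decomposition. □

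**Example 1.** For $q=3$ and $N=2$, the book $010\,2\,010\;3\;01010\,2\,010$ fits the pattern $D_2U_3\,(D_0U_1)^2D_0\,U_2D_1$, which checks that its third cell has value 2. However, the zigzag $030303030$ also fits this pattern. A center therefore need not resemble a book.

To deal with arbitrary words, we count. Let $\mathcal A$ be the set of pairs $(b,j)$ with $b$ an address and $0\le j<N$, and let $n=|\mathcal A|=N^{q-1}$. For an integer $v\ge1$, define
$$g(b,j,v):=\big\langle b,\;(D_1U_2)^j\,(D_0U_1)^{vN}D_0\,(U_2D_1)^{N-1-j}\big\rangle.$$
A book with $N$ cells per page fits this pattern if cell $j$ of page $b$ has value $vN$.

**Lemma 5.** *For sufficiently large $N$, we can assign a function $v_w:\mathcal A\to\mathbb Z$ to each word $w$ with $|w|\le N^q$, such that*

*(i) if $w$ fits $g(b,j,v)$, then $v_w(b,j)=v$; and*

*(ii) at most $32^n$ distinct functions occur.*

*Proof.* Let $i_b$ and $i'_b$ be the numbers of 2-runs in $x_b$ and $z_b$. Let $\varphi(i)$ count the 1-runs of $w$ that start no later than the end of the $i$-th 2-run, with $\varphi(0)=0$. Let $\psi(i)$ count the 1-runs that end before the start of the $i$-th last 2-run, with $\psi(0)$ the total number of 1-runs. Keep both functions constant beyond the number of 2-runs. Then $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and both take values in $[0,nN]$. Define
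$$v_w(b,j):=\left\lfloor\frac{\psi(i'_b+N-1-j)}N\right\rfloor-\left\lfloor\frac{\varphi(i_b+j)}N\right\rfloor.$$

(i) Suppose $w$ fits $g(b,j,v)$, and let $y$ be the subword matched to $(D_0U_1)^{vN}D_0$. The prefix $x_b$ is empty or ends where a 2-run ends. Each vertex $U_2$ takes exactly one 2-run, and no vertex $D_1$ takes a letter of a 2-run. Hence $y$ starts directly after the $(i_b+j)$-th 2-run, or at the start of $w$ if $i_b+j=0$. Symmetrically, $y$ ends directly before the $(i'_b+N-1-j)$-th last 2-run, or at the end of $w$ if that number is 0.

The word $y$ has exactly $vN$ 1-runs, and its first and last letters are at most 0. So the two numerators differ by exactly $vN$, and $v_w(b,j)=v$.

(ii) There are at most $(N^q+1)^{2n/N}$ choices for all the numbers $i_b,i'_b$, and this is at most $2^n$ for large $N$. Once they are fixed, each of $\lfloor\varphi/N\rfloor$ and $\lfloor\psi/N\rfloor$ is evaluated on a known set of at most $n$ integers. Each is monotone with values in $\{0,\dots,n\}$, so it has at most $\binom{2n}n\le4^n$ possible restrictions to that set. The total is at most $2^n\cdot4^n\cdot4^n$. □

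**Theorem 6.** $L_1(m,\varepsilon)=\Omega(m^q)$.

*Proof.* Let $\alpha=q/(q-1)$ and $\delta=1-(1+\varepsilon)/\alpha>0$. Fix an integer $V>64^{1/\delta}$, and let $N=\lfloor m/(2q+2V)\rfloor$ with $m$ large.

A uniformly random function $v:\mathcal A\to\{1,\dots,V\}$ agrees with a given function in at least $\delta n$ places with probability at most $2^nV^{-\delta n}<32^{-n}$. By Lemma 5(ii), we can therefore fix a function $v$ that agrees with every $v_w$ in fewer than $\delta n$ places.

Let $G$ consist of the patterns $g(b,j,v(b,j))$ for $(b,j)\in\mathcal A$. Each has at most $2(q+V)N\le m$ vertices, and the book with cell values $v(b,j)N$ fits all of them. By Lemmas 1 and 2, a $(1+\varepsilon)$-approximate center rounds to a word that fits at least $\delta n$ of them. By Lemma 5(i) and the choice of $v$, this word has more than $N^q$ letters. □

## 2.2 Curves in higher dimensions

In the plane, an input curve can force the center to wind around the origin in a prescribed way.

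**Theorem 7.** *For $d\ge2$ and every fixed $\varepsilon<1$, we have $L_d(m,\varepsilon)\ge2^{\Omega(m)}$.*

*Proof.* Projecting onto a plane does not increase distances, so assume $d=2$. Fix $\alpha\in(1+\varepsilon,2)$ and let $\beta=\arcsin(\alpha/2)<\pi/2$. Fix a positive integer $t$ with $2\pi/t<\pi-2\beta$, and let $b=\lfloor(m-3)/t\rfloor$.

For $s\in\{-1,1\}^b$, let $h_s$ start at $(2,0)$ and make $b$ full turns around the circle of radius 2, in steps of angle $2\pi/t$. Turn $i$ has direction $s_i$. The input curve $g_s$ is $h_s$ with the origin added at both ends. The concatenation of all the curves $\frac12h_s$ is within distance 1 of every $g_s$, since its unused vertices can be matched to the origin.

Let $c$ be any curve. Choose real polar angles $\phi_j$ for its vertices with $|\phi_{j+1}-\phi_j|\le\pi$, giving the origin an arbitrary direction. Label vertex $j$ with the integer $z$ if $|\phi_j-2\pi z|\le\beta$. List the labels in order, skipping unlabelled vertices and merging repetitions. We claim that if $\mathrm d_{dF}(c,g_s)<\alpha$, then this list has $b+1$ consecutive entries with differences $s_1,\dots,s_b$.

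Let $\theta_i$ be polar angles along $h_s$ that change by $\pm2\pi/t$ at each step. For matched vertices, $\phi_j-\theta_i$ is within $\beta$ of a multiple of $2\pi$. One step of the alignment changes this difference by at most $\pi+2\pi/t<2\pi-2\beta$, so the multiple never changes. After shifting $\theta$, all matched pairs satisfy $|\phi_j-\theta_i|\le\beta$.

It follows that a vertex with $\theta_i=2\pi z$ is matched only to vertices labelled $z$. Conversely, if a vertex labelled $z$ is matched to vertex $i$ of $h_s$, then $|\theta_i-2\pi z|\le2\beta<\pi$. So $z$ is the unique nearest integer to $\theta_i/2\pi$. Ignoring ties, this nearest integer changes exactly once per turn, in the direction of the turn. The claim now follows from monotonicity of the alignment.

Distinct sequences $s$ need distinct starting positions in the list. By Lemma 1, a $(1+\varepsilon)$-approximate center has at least $(1-(1+\varepsilon)/\alpha)\,2^b$ vertices. □

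For small $\varepsilon$, a different construction gives a larger base.

**Theorem 8.** *For each $d\ge2$ there is a constant $c_d>0$ such that $L_d(m,\varepsilon)\ge(c_d\,\varepsilon^{-(d-1)/2})^m$ for every $\varepsilon$ and all sufficiently large $m$.*

*Proof.* By decreasing $c_d$, we may assume that $\varepsilon$ is small. Let $\alpha=1+4\varepsilon$. Choose a set $\Sigma=-\Sigma$ of $\sigma=\Omega(\varepsilon^{-(d-1)/2})$ unit vectors with pairwise distances greater than $2\sqrt{\alpha^2-1}$.

For each $u\in\Sigma^{m-2}$ without equal consecutive entries, put into $G$ three copies of $g_u=\langle0,2u_1,\dots,2u_{m-2},0\rangle$ and one copy of the single-vertex curve $\langle0\rangle$. The concatenation of all the sequences $u$ is within distance 1 of every curve in $G$.

Let $c$ be a $(1+\varepsilon)$-approximate center. Let $R=\mathrm d_{dF}(c,\langle0\rangle)$, and let $\Delta$ be the average of $\mathrm d_{dF}(c,g_u)$ over $u$. Lemma 1 gives $R+3\Delta\le4+4\varepsilon$. We use the triangle inequality twice:

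- The second pair of any alignment shows that $\mathrm d_{dF}(g_u,g_{-u})\ge2$. Hence $\Delta\ge1$, and so $R\le\alpha$.
- Since $\mathrm d_{dF}(g_u,\langle0\rangle)=2$, we have $R+\Delta\ge2$, and so $\Delta\le1+2\varepsilon$.

By Markov's inequality, $\mathrm d_{dF}(c,g_u)\le\alpha$ for at least a fraction $2\varepsilon/5$ of the sequences $u$.

If a vertex $x$ of $c$ is within distance $\alpha$ of $2a$ for some $a\in\Sigma$, then
$$\|x-a\|^2=\tfrac12\big(\|x\|^2+\|x-2a\|^2\big)-1\le\alpha^2-1.$$
So there is at most one such $a$, which we call the label of $x$. If $\mathrm d_{dF}(c,g_u)\le\alpha$, then $c$ has a fully labelled subcurve whose labels spell $u$ after merging repetitions. Distinct sequences $u$ need distinct starting vertices, so $|c|\ge\frac{2\varepsilon}5\,\sigma(\sigma-1)^{m-3}$. □

## 2.3 Continuous Fréchet distance

A short construction explains why we concentrate on the discrete distance.

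**Theorem 9.** *Under the continuous Fréchet distance, a $(1+\varepsilon)$-approximate center of $n$ curves in 1D with four vertices each can require $\Omega(n)$ vertices, for every fixed $\varepsilon<1$.*

*Proof.* Take $g_i=\langle0,\,10i+2,\,10i-2,\,10n+10\rangle$ for $1\le i\le n$. The curve $\langle0,11,9,21,19,\dots,10n+1,10n-1,10n+10\rangle$ is within distance 1 of each $g_i$, since $g_i$ can wait at $10j$ for every $j\ne i$.

Suppose $\mathrm d_F(c,g_i)<2$. The part of $c$ matched to the first two edges of $g_i$ starts and ends below $10i$, and its maximum lies in $(10i,10i+4)$. So $c$ has a vertex in this interval. These intervals are disjoint, and Lemma 1 holds for $\mathrm d_F$ as well. Apply it with $\alpha=2$. □

# Chapter 3. Hardness of approximating the MEB

ETH implies that 3-SAT on $\nu$ variables cannot be solved in $2^{o(\nu)}$ time [9]. We reduce 3-SAT to the MEB problem in 1D with $m^{q-1}\log m=O(\nu)$, using the notation of Section 2.1.

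## 3.1 Testing a cell

In this chapter, every page has $N+1$ cells. Cell $(b,j)\in\mathcal A$ has a value in $\{0,\dots,N-1\}$, and the last cell of each page has value $N$. For $1\le v<N$ and $s=N-j$, define the *tests*
$$\begin{aligned}
P^{\ge}(b,j,v)&:=\big\langle b,\;(D_1U_2)^j(D_0U_1)^v\;D_0(D_1U_2D_0)^sD_1\big\rangle,\\
P^{<}(b,j,v)&:=\big\langle b,\;(D_1U_2)^j(D_0U_1)^v\;D_0(D_1U_1)^{s-1}D_1\big\rangle.
\end{aligned}$$

**Lemma 10.** *A book fits $P^\ge(b,j,v)$ if cell $(b,j)$ has value at least $v$, and it fits $P^<(b,j,v)$ otherwise. No word fits both tests.*

*Proof.* By Lemma 4(i), it is enough to align page $b$. Its letters alternate between zero and nonzero. Match $(D_1U_2)^j$ to the first $j$ cells and their separators. Match $(D_0U_1)^v$ to the next $2v$ letters, which is possible because the range of $U_1$ contains both 1 and 2. The rest of the page starts with 0. Since $v<N$, it still contains a letter 1 of the last cell.

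If the value is at least $v$, the rest contains exactly $s$ letters 2, each between two zeros. It therefore fits $D_0(D_1U_2D_0)^sD_1$.

Otherwise, the separator after cell $j$ has already been used, and at most $s-1$ letters 2 remain. Match $D_0$ to the first zero, each letter 2 to a vertex $U_1$, and the stretches around these letters to vertices $D_1$. The surplus pairs $U_1D_1$ are all matched to one letter 1 in the last cell, and the final $D_1$ takes what follows.

Now suppose that some word fits both tests. By Lemmas 4(ii) and 3, one word $y$ fits both $D_0(D_1U_2D_0)^sD_1$ and $D_0(D_1U_1)^{s-1}D_1$. The first pattern gives $s$ letters of $y$ that are at least 2, with a letter at most 0 between any two of them. In the second pattern, these letters must be matched to $s$ different vertices $U_1$. There are only $s-1$. □

Next, we pad the tests so that one short word fits all of them. Let $B=qN$, and for $0\le i\le B$ define
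$$Q_i:=(D_0U_1D_0U_q)^i(D_1U_q)^{B-i}.$$
The number $\beta$ of symbols $U$ in a test $P$ is at most $(q-2)(N-1)+N+v\le B$. Set $\widehat P:=Q_{B-\beta}P$.

The pattern $\widehat P$ has exactly $2B$ symbols $U$, no two of them consecutive, and it starts and ends with a symbol $D$. It uses only $D_0,\dots,D_{q-1}$, whose ranges contain 0, and $U_1,\dots,U_q$, whose ranges contain $q$. Hence the zigzag
$$T:=(0\;q)^{2B}\,0$$
fits every padded test. Also, if a book $X$ fits a pattern $h$, then $\widehat X:=(0\;1\;0\;q)^BX$ fits $Q_ih$ for all $i$.

## 3.2 The reduction

Given a 3-SAT formula on $\nu$ variables, let $N\ge2$ be the least power of two with $N^{q-1}\log_2N\ge\nu$. Assign the variables to distinct bits of the cells in $\mathcal A$, so that cell values encode a truth assignment.

To express a disjunction, we let a sequence of tests slide along the center. Such sliding gadgets and buffers are familiar from lower bounds for two curves [1, 4]. Let $M=5(2B+1)$, and define the buffer $C:=U_1(U_qD_{q-1})^M$. A bar denotes reversal. The input $G$ has two kinds of patterns.

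**Clause patterns.** Take a clause, and a choice of values for the at most three cells holding its variables that falsifies it. For each of these cells $(b,j)$, with chosen value $t$, list $P^<(b,j,t)$ if $t\ge1$ and $P^\ge(b,j,t+1)$ if $t\le N-2$. Repeat entries to obtain six tests $P_1,\dots,P_6$. For every such clause and choice, add
$$C\;U_{q+1}\,\widehat P_1\,U_{q+1}\,\widehat P_2\cdots U_{q+1}\,\widehat P_6\,U_{q+1}\;\overline C.$$

**Frame patterns.** Let $K\le N$ be the number of letters $q$ in a book, which does not depend on the cell values. Define
$$F:=(D_{q-1}U_q)^KD_{q-1},\qquad F':=(D_{q-1}U_1)^{B+K}D_{q-1}.$$
For each $h\in\{F',Q_0F,\dots,Q_BF\}$, add $C\;U_{2q}\,h\,U_{2q}\;\overline C$.

**Lemma 11.** *If the formula is satisfiable, then some word fits all patterns in $G$.*

*Proof.* Let $X$ be a book that encodes a satisfying assignment. Let $S$ be the letter $q+1$ followed by $T$, and let $E$ consist of $M$ repetitions of the two letters $q,\,q-1$.

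First, $ES^i$ fits $C$ for every $0\le i\le5$. The last $i(2B+1)$ pairs $U_qD_{q-1}$ take $S^i$ letter by letter. The other pairs take a suffix of $E$. The initial $U_1$ takes the rest of $E$, or shares its first letter if nothing is left.

Consider the word
$$w:=E\,S^5\;(2q)\;\widehat X\;(2q)\;\overline S^{\,5}\,\overline E.$$
The book $X$ fits $F$, and $\widehat X$ fits $F'$: in both cases, match the letters $q$ to the symbols $U$. So $w$ fits all frame patterns.

Now take a clause pattern. One of its cells has a value in $X$ that differs from the chosen one, so by Lemma 10, $X$ fits some $P_i$. Match $\widehat X$ to $\widehat P_i$, and match the two letters $2q$ to the adjacent vertices $U_{q+1}$. To the left, match each of $U_{q+1}\widehat P_1,\dots,U_{q+1}\widehat P_{i-1}$ to a copy of $S$, and match $C$ to $ES^{6-i}$. The right side is symmetric, because $T$ is a palindrome. □

**Lemma 12.** *If some word $w$ fits all patterns in $G$, then the formula is satisfiable.*

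*Proof.* In a frame pattern, the range of $U_{2q}$ starts at $2q$, and all other ranges lie below $2q$. So $w$ has exactly two $2q$-runs, and the subword $y$ between them fits $F'$ and every $Q_iF$. Because $y$ fits $F'$, its letters lie in $[0,q]$.

In $Q_iF$, the prefix $Q_i$ and the suffix $F$ are both rigid. By Lemma 3, $y=xy'$, where $x$ is matched to $Q_i$ and $y'$ to $F$. The suffix $y'$ depends only on $y$ and $F$, so this decomposition is the same for all $i$. For any test $P$, the prefix $Q_i$ is also rigid in $Q_iP$, so it again takes $x$. Therefore, if $y$ fits $\widehat P$, then $y'$ fits $P$.

Consider a clause pattern. The letters of the two $2q$-runs can only be matched to vertices $U_{q+1}$, and no letter of $y$ can be matched to such a vertex. So $y$ is matched to exactly the part between two successive vertices $U_{q+1}$, which is some $\widehat P_i$. Thus $y'$ fits at least one test of every clause pattern.

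Give cell $(b,j)$ the largest value $t\in\{0,\dots,N-1\}$ such that $t=0$ or $y'$ does not fit $P^<(b,j,t)$. If $t\le N-2$, then $y'$ fits $P^<(b,j,t+1)$, so by Lemma 10 it does not fit $P^\ge(b,j,t+1)$. If these values falsified a clause, then $y'$ would fit none of the tests in the corresponding clause pattern. Hence they satisfy the formula. □

These two lemmas give the following theorem.

**Theorem 13.** *Unless ETH fails, no algorithm computes a $(1+\varepsilon)$-approximation to the MEB problem under the discrete Fréchet distance in 1D in $2^{o(m^{q-1}\log m)}n^{O(1)}$ time.*

*Proof.* The instance is built in polynomial time. It has $n=\nu^{O(1)}$ and $m=\Theta(N)$, so $m^{q-1}\log m=O(\nu)$. If the formula is satisfiable, the optimal radius is at most $(q-1)/2$ by Lemma 11. Otherwise, it is at least $q/2$ by Lemmas 2 and 12. Since $1+\varepsilon<q/(q-1)$, such an algorithm would decide 3-SAT in $2^{o(\nu)}$ time. □

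# Chapter 4. Algorithms for short centers

## 4.1 Shortening a curve with few distinct vertices

We repeatedly use the fact that alignments can be cut and glued. Suppose $w=w_1\cdots w_s$ is aligned with $g$, and $g_i$ is the subcurve matched to $w_i$. If each $w'_i$ is within distance $\rho$ of $g_i$, then $w'_1\cdots w'_s$ is within distance $\rho$ of $g$.

Fix $m$, a radius $r>0$ and an error $\eta\ge0$.

**Definition 1.** A curve $Z_A$ with vertices in $\operatorname{conv}A$ is *universal* for a finite set $A$ if the following holds for all $\rho\ge r$. Whenever $|g|\le m$ and each vertex of $g$ is within distance $\rho$ of some point of $A$, some subcurve of $Z_A$ is within distance $(1+\eta)\rho$ of $g$.

**Algorithm:** Given a curve $w$ with vertex set $A$, compute $\operatorname{short}(w)$ as follows. If $|A|=1$, return that single vertex. Otherwise, cut $w$ into blocks $w_1,\dots,w_s$ by repeatedly removing the longest prefix that misses a point of $A$. Recursively compute $w'_i=\operatorname{short}(w_i)$. If $s\le2m$, return $w'_1\cdots w'_s$. Otherwise, return
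$$w'_1\cdots w'_m\;Z_A\;w'_{s-m+1}\cdots w'_s.$$

**Lemma 14.** *Suppose every nonempty subset of $A$ has a universal curve of complexity at most $z$.*

*(i) The curve $\operatorname{short}(w)$ has at most $f(|A|)$ vertices, all in $\operatorname{conv}A$, where $f(1)=1$ and $f(\sigma)=2m\,f(\sigma-1)+z$.*

*(ii) If $|g|\le m$, $\rho\ge r$ and $\mathrm d_{dF}(w,g)\le\rho$, then $\mathrm d_{dF}(\operatorname{short}(w),g)\le(1+\eta)\rho$.*

*Proof.* We use induction on $|A|$. The case $|A|=1$ is clear. Each block has fewer than $|A|$ distinct vertices. This gives (i), and by gluing it gives (ii) when $s\le2m$.

Suppose $s>2m$. Fix an optimal alignment of $w$ and $g$, and let $a_i$ be the index of the first vertex of $g$ matched to $w_i$. If $a_i=a_{i+1}$, this vertex is matched to all of $w_i$ and to the first vertex of $w_{i+1}$. By maximality of $w_i$, these include every point of $A$. So the vertex is within distance $\rho$ of every point of $\operatorname{conv}A$.

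The indices $a_i$ are nondecreasing and take at most $m$ values. Hence $a_i=a_{i+1}$ for some $i\le m$, and $a_j=a_{j+1}$ for some $j\ge s-m$. The middle part $w_i\cdots w_j$ is matched to exactly the subcurve $g'$ of $g$ from index $a_i$ to index $a_j$.

In $\operatorname{short}(w)$, the blocks outside this middle part are replaced by their shortenings, to which the induction hypothesis applies. The middle part is replaced by a curve in $\operatorname{conv}A$ that contains $Z_A$. Some subcurve of $Z_A$ is within distance $(1+\eta)\rho$ of $g'$. Match the vertices of the replacement before this subcurve to the first vertex of $g'$, and those after it to the last vertex of $g'$. These pairs have distance at most $\rho$. Gluing the alignments proves (ii). □

## 4.2 Short centers in 1D

**Theorem 15.** *Let $G$ consist of 1D curves of complexity at most $m$. For every 1D curve $c$, there is a curve $c'$ with at most $m(4m)^{q-1}$ vertices such that*
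$$\mathrm d_{dF}(c',g)\le(1+1/q)\,\mathrm d_{dF}(c,g)\quad\text{for all }g\in G.$$
*Together with Theorem 6, this gives $L_1(m,\varepsilon)=\Theta(m^{\lceil1/\varepsilon\rceil})$.*

*Proof.* Let $g^*\in G$ be nearest to $c$, at distance $r$. If $r=0$, take $c'=g^*$. Otherwise, assign each vertex of $c$ to the first vertex of $g^*$ matched to it in an optimal alignment. This cuts $c$ into at most $m$ pieces, and the piece assigned to a vertex $p$ lies in $[p-r,p+r]$. Round each vertex of that piece to the nearest of the $q$ points
$$p+(2i-q-1)\,r/q,\qquad i=1,\dots,q.\tag{1}$$
No vertex moves by more than $r/q$. So the rounded curve is within distance $\rho_g:=(1+1/q)\,\mathrm d_{dF}(c,g)\ge r$ of each $g\in G$.

For a nonempty subset $A$ of the points (1), let $Z_A$ have $m+1$ vertices that alternate between $\min A$ and $\max A$. This curve is universal with $\eta=0$. Indeed, $A$ has diameter at most $2r\le2\rho$, so a point within distance $\rho$ of $A$ is within distance $\rho$ of $\min A$ or $\max A$. Replace each vertex of the curve in Definition 1 by such an endpoint and merge repetitions. The result alternates and has at most $m$ vertices, so it is a subcurve of $Z_A$.

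Let $c'$ be the concatenation of the shortenings of the rounded pieces. Lemma 14(ii) and gluing give $\mathrm d_{dF}(c',g)\le\rho_g$. Since $z=m+1\le2m$, Lemma 14(i) gives at most $(4m)^{q-1}$ vertices per piece. □

## 4.3 Short centers in higher dimensions

In place of the two endpoints of an interval, we use the net from Dudley's approximation of convex bodies [7].

**Lemma 16.** *Let $K\subset\mathbb R^d$ be a nonempty compact convex set inside a ball of radius $r$, and let $0<\eta<1$. There is a set $\Sigma\subseteq K$ of $O(\eta^{-(d-1)/2})$ points such that every point within distance $\rho\ge r$ of $K$ is within distance $(1+\eta)\rho$ of $\Sigma$. The implied constant depends only on $d$.*

*Proof.* Assume that the ball is the unit ball. Take a $\sqrt\eta$-net of the sphere of radius 2, and map each of its points to the nearest point of $K$. Let $\Sigma$ consist of these images and a 1-net of $K$. The 1-net handles the points of $K$.

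Let $p\notin K$ have nearest point $x\in K$, and write $p=x+tu$ with $\|u\|=1$ and $t\le\rho$. The ray from $x$ in direction $u$ meets the sphere at a point $y=x+su$ with $s\ge1$. The nearest point of $K$ to $y$ is also $x$. Take a net point $y'$ within distance $\sqrt\eta$ of $y$, let $x'$ be its image, and put $e=x-x'$.

Projection onto a convex set satisfies $\|e\|\le\|y-y'\|\le\sqrt\eta$ and $(y'-x')\cdot e\le0$. Therefore
$$s\,u\cdot e=(y-y')\cdot e+(y'-x')\cdot e-\|e\|^2\le\sqrt\eta\,\|e\|-\|e\|^2\le\eta/4.$$
It follows that $\|p-x'\|^2=t^2+2t\,u\cdot e+\|e\|^2\le\rho^2+\rho\eta/2+\eta\le(1+\eta)^2\rho^2$. □

**Theorem 17.** *For each $d\ge2$ there is a constant $C_d$ such that $L_d(m,\varepsilon)\le(C_d\,\varepsilon^{-(d-1)/2})^m$ for every $\varepsilon$ and all sufficiently large $m$.*

*Proof.* As in Theorem 15, cut an optimal center into at most $m$ pieces, each inside a ball of radius $r$. Round each piece to an $(\varepsilon r/3)$-net of its ball, which has $\sigma=O(\varepsilon^{-d})$ points.

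Set $\eta=\varepsilon/2$. For a nonempty subset $A$ of a net, apply Lemma 16 to $\operatorname{conv}A$, and let $Z_A$ be the concatenation of all sequences in $\Sigma^m$. This curve is universal. Its complexity is at most $z=m(C'_d\,\varepsilon^{-(d-1)/2})^m$ for a constant $C'_d$.

By Lemma 14, rounding and shortening multiply the distance to each input curve by at most $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$. The result has at most $m(2m+1)^{\sigma-1}z$ vertices. Since $\sigma$ does not depend on $m$, we can take $C_d=2C'_d$. □

## 4.4 Approximating the unrestricted center in 1D

The centers from Theorem 15 have few possible shapes, so we can try them all. Let $W_2$ be the set of words of length at most $4m$ over $\{1,\dots,q\}$ that consist of one letter or alternate between two letters. For $\sigma\ge3$, let $W_\sigma$ be the set of concatenations of at most $2m+1$ words from $W_{\sigma-1}$.

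**Algorithm:** Try every $g^*\in G$ and every assignment of a word from $W_q$, or the empty word, to each vertex $p$ of $g^*$. Skip the assignment in which all words are empty. For $r\ge0$, let $c(r)$ be the curve obtained by replacing each letter $i$ in the word of $p$ by the point (1), and concatenating.

Consider the affine functions $\pm(x(r)-p')$, where $x(r)$ is a vertex of $c(r)$ and $p'$ is an input vertex. Evaluate the cost of $c(r)$ at $r=0$ and at every $r>0$ where two distinct such functions agree. Return the cheapest curve found.

**Theorem 18.** *Given $n$ curves in 1D of complexity at most $m$, we can compute a $(1+\varepsilon)$-approximation to the MEB problem or the average curve problem under the discrete Fréchet distance in $2^{O(m^{q-1}\log m)}n^{O(1)}$ time. The output has $O(m^q)$ vertices.*

*Proof. Running time:* We have $|W_2|=O(m)$ and $|W_\sigma|\le(|W_{\sigma-1}|+1)^{2m+1}$. So there are at most $n(|W_q|+1)^m=n\,2^{O(m^{q-1}\log m)}$ assignments. Each gives a curve with $O(m^q)$ vertices and takes $(nm)^{O(1)}$ time to process.

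*Approximation factor:* Identify the points (1) with the letters $1,\dots,q$. Every zigzag $Z_A$ used by the shortening lies in $W_2$. By induction, the shortening of a piece with at most $\sigma$ distinct letters, for $\sigma\ge2$, equals a word in $W_\sigma$ up to repeated letters. Applying Theorem 15 to an optimal center therefore shows that some assignment and some $r\ge0$ give a $(1+1/q)$-approximation.

Between consecutive evaluated values of $r$, and after the last one, the order of the affine functions is fixed. On each such interval, every distance $\mathrm d_{dF}(c(r),g)$ equals one fixed function from the list. So both the maximum and the average of these distances are affine there. The cost is continuous and nonnegative, so its minimum over $r\ge0$ is attained at an evaluated value. □

# Chapter 5. Conclusions

We have determined how many vertices a near-optimal center needs under the discrete Fréchet distance. In 1D, the answer is polynomial in the complexity of the input curves, and its degree increases exactly when the factor drops below $2,\frac32,\frac43,\dots$. Under ETH, the time needed for the MEB problem changes at the same factors. In the plane, any fixed improvement over factor 2 can require exponentially many vertices.

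Several questions remain. Theorem 13 does not cover the average curve problem, where violating a few input curves costs little, so a faster algorithm may exist there. Our bounds are for fixed $\varepsilon$, and it would be useful to have tight bounds when $\varepsilon$ decreases with $m$. Finally, our constructions for the discrete distance revisit the same region many times, so restricted inputs such as $c$-packed curves may admit much shorter centers.
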